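# How many weight groups does a stable index clone need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sorted $\ell_1$ penalty (SLOPE) builds index clones whose number of distinct weights, or groups, is bounded in terms of the rank $k$ of the return matrix, whatever the number $K$ of constituents. We show that no long-only replication rule using only current data can combine such a bound with worst-case stability. Let $\theta^*$ be the best share of the portfolio that an exactly replicating rule with $k+d$ groups can guarantee to keep under arbitrarily small changes of the data. For large $K$, $k\le K/2$ and $2\le d\le\sqrt K$, we prove that, up to absolute constant factors,

$$\log\frac1{\theta^*}\asymp\log\Big(1+\frac{\log K}{d}\Big)+\frac{\log K}{d^2}.$$

Hence order $\log K$ extra groups are necessary and sufficient to keep a constant share. The impossibility results have versions for approximate tracking in a one-factor market. There, a rule limited to $s$ active positions can guarantee at most $s/K$ plus half its tracking tolerance.

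*Keywords*: Index tracking; Turnover; SLOPE; Fixed points; Quorum systems

## 1. Introduction

An index clone should be simple, and it should not be rebuilt whenever its inputs move slightly. These aims motivate regularized portfolio selection (Brodie *et al.* 2009). They are hardest to meet when constituents are strongly correlated, because a sparse method must then choose among near substitutes.

Sorted $\ell_1$ penalties (Bondell and Reich 2008, Bogdan *et al.* 2015) avoid this choice by giving similar assets a common weight. Kremer *et al.* (2022) apply SLOPE to index tracking, with low turnover among their goals. Their theorem 2.1, which we call the *rank bound*, says that a unique SLOPE solution has at most $\operatorname{rank}(R)$ distinct non-zero magnitudes, where $R$ is the return matrix. They also propose looking for better tuning sequences and new strategies based on the groups. We ask whether any such modification can add a stability guarantee to the rank bound and, if not, how much the bound must be relaxed.

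The closest work on SLOPE is that of Schneider and Tardivel (2022), who recover the rank bound geometrically and characterize the designs with non-unique solutions. Xu *et al.* (2012) show that algorithms which discard redundant features are not uniformly stable. This does not cover a method that spreads its weight over those features. Topological arguments bound the jumps of discontinuous maps (Dubins and Schwarz 1981) and the number of different outputs of replicable learning algorithms (Chase *et al.* 2023, Dixon *et al.* 2023). To our knowledge, no earlier result relates the jumps of an arbitrary rule to the number of distinct weights in its output.

We make two contributions. Both concern the worst case over markets, for long-only rules that do not use the previous portfolio.

First, we prove lower bounds on turnover that require no convexity, symmetry or computability of the rule. In a one-factor market, an exactly replicating rule with $o(\log K)$ groups must sometimes sell almost everything after an arbitrarily small change of the data.

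Second, we construct exactly replicating rules that match these bounds in the sense of theorem 2.1 below. Keeping a constant share takes order $\log K$ groups beyond the rank, but order $K$ active positions. Grouping is therefore exponentially more economical than sparsity in this respect.

Our fixed-point step adapts the price-player argument of Debreu (1956). The exponent $1/d^2$ comes from quorum systems, that is, families of pairwise intersecting sets. We borrow the counting behind their square-root load bound (Naor and Wool 1998) and the triangular system of Lovász (1973), described in Peleg and Wool (1997).

Section 2 gives the model and the main result. Section 3 states the lower bounds, section 4 the constructions, and section 5 concludes. The appendix contains the proofs.

## 2. Stable index tracking models

### 2.1. *Rules and retention*

Let $\Delta=\{w\in\mathbb R^K:w\ge0,\ \sum_iw_i=1\}$. The number of *groups* of $w$ is its number of distinct positive entries. A *market* is a pair $(R,v)$, where $R$ is a $T\times K$ return matrix with columns of Euclidean norm at most one, and $v\in\Delta$ holds the index weights. The benchmark return is $Y=Rv$.

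A *rule* $W$ is any map from a set of markets to $\Delta$. It is *$\varepsilon$-accurate* if $\|Y-RW(R,v)\|_2\le\varepsilon$ on all these markets, and *exact* if $\varepsilon=0$. The *overlap* of two portfolios is

$$O(w,\tilde w)=\sum_i\min(w_i,\tilde w_i)=1-\tfrac12\|w-\tilde w\|_1 .$$

Thus $2(1-O)$ is the turnover of one rebalancing, as measured by Kremer *et al.* (2022). The *retention* of a rule is

$$\theta(W)=\lim_{\eta\downarrow0}\ \inf\Big\{O\big(W(R,v),W(\tilde R,\tilde v)\big):\ \|R-\tilde R\|+\|v-\tilde v\|_1\le\eta\Big\}. \tag{1}$$

On a compact set of markets, $\theta(W)=1$ exactly when $W$ is continuous. Full replication, $W=v$, is exact and has retention one. Any unavoidable loss of retention is therefore a cost of simplifying the portfolio.

The long-only SLOPE clone solves

$$\min_{w\in\Delta}\ \|Y-Rw\|_2^2+\rho_\lambda(w),\qquad \rho_\lambda(w)=\sum_i\lambda_iw_{(i)}, \tag{2}$$

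where $\lambda_1\ge\dots\ge\lambda_K\ge0$ and $w_{(1)}\ge\dots\ge w_{(K)}$.

*Remark 2.1* The budget constraint turns the rank bound into $k+1$, where $k=\operatorname{rank}(R)$. To see this, relabel the assets so that a solution is sorted. Sorted portfolios are mixtures of the portfolios $a_j$ that weight the first $j$ assets equally, and $\rho_\lambda$ is linear on them. Minimizing it with the returns and the budget fixed is a linear program of rank at most $k+1$. A basic optimal solution has at most $k+1$ groups and solves (2).

### 2.2. *The optimal retention*

For $T\ge k$, let $\theta^*(K,k,m)$ be the supremum of $\theta(W)$ over exact rules that are defined on all markets of rank at most $k$ and never use more than $m$ groups.

**Theorem 2.1** *There are absolute constants $c,C,K_0>0$ such that, for $K\ge K_0$, $1\le k\le K/2$ and $2\le d\le\sqrt K$,*

$$c\,\Phi\le\log\frac1{\theta^*(K,k,k+d)}\le C\,\Phi,\qquad \Phi=\log\Big(1+\frac{\log K}d\Big)+\frac{\log K}{d^2}.$$

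The bounds depend only on $K$ and on the number $d$ of groups in excess of the rank. Table 1 lists three regimes.

Table 1. Optimal retention under the assumptions of theorem 2.1.

| Extra groups | Retention |
|---|---|
| $d$ fixed | $K^{-2/(d(d-1))}\lesssim\theta^*\lesssim K^{-1/(2(d+1)^2)}$ |
| $\sqrt{\log K}\le d\le\log K$ | $\theta^*=\big(d/(2\log K)\big)^{\Theta(1)}$ |
| $\log K\le d\le\sqrt K$ | $1-\theta^*=\Theta\big((\log K)/d\big)$ |

Notes: The first row omits factors that depend only on $d$. Its exponents are obtained in the proof of theorem 2.1.

## 3. Lower bounds on turnover

### 3.1. *Arbitrary rules*

Fix a unit vector $f\in\mathbb R^T$. A *one-factor market* has $R=fr^\top$ with betas $r\in[-1,1]^K$. Here $\varepsilon$-accuracy means only that the clone matches the beta of the index to within $\varepsilon$.

**Theorem 3.1** *Let $0\le\varepsilon<2$, and let $W$ be an $\varepsilon$-accurate rule on the one-factor markets with at most $m$ groups. Put $\theta=\theta(W)$ and $H=\log(1+K/(m+1))$. Then:*

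*(a) $\theta\le\varepsilon/2+32m^2K^{-1/(2m^2)}$.*

*(b) If $m\le H$, then $\theta\le\varepsilon/2+\frac mH\big(3+2\log\frac Hm\big)$.*

*(c) If $\varepsilon\le1/2$ and $H\ge4$, then $1-\theta\ge\frac1{72}\min(1,H/m)$.*

*(d) If $W$ is continuous, then $m\ge(1-\varepsilon/2)K$.*

*(e) If $W$ never has more than $s$ active positions, then $\theta\le\varepsilon/2+s/K$.*

The term $\varepsilon/2$ cannot be removed, since a rule may keep that share in one fixed asset and replicate the index with the rest.

The idea behind (a) is as follows. A fixed-point argument finds a market near which the outputs of the rule average to a weight profile of our choosing. We choose a profile whose weights lie on $m^2+1$ widely separated scales. Two outputs can overlap substantially only if they use a common scale that carries mass. Each output uses at most $m$ scales, so some scales are used rarely, and we let the profile move its mass to those.

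*Remark 3.1* The theorem also applies to markets $R=fr^\top+E$ with any fixed idiosyncratic part satisfying $f^\top E=0$, without the bound on column norms. Their tracking error is at least $|r^\top(w-v)|$. If $E$ has full column rank, the solution of (2) for fixed $\lambda$ is unique and continuous in $(r,v)$. Comparison with $w=v$ shows that it is $\sqrt{\lambda_1}$-accurate. By (d), it has at least $(1-\sqrt{\lambda_1}/2)K$ groups on some market, however small $E$ is. So the rank bound for (2) does not extend to numerical rank.

### 3.2. *Sorted $\ell_1$ clones*

Consider any rule that returns a solution of (2) as in remark 2.1, with $\lambda$ chosen from the data in any way. It may then discard groups and rescale, as the SLOPE-SLC strategy of Kremer *et al.* (2022) does. On one-factor markets it has at most two groups. If it is $\varepsilon$-accurate, (a) bounds its retention by $\varepsilon/2+128K^{-1/8}$. For a fixed sequence there is a stronger, explicit example.

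**Proposition 3.1** *Let $K\ge3$, $j=\lceil\sqrt K\rceil$ and $\lambda_1>\dots>\lambda_K\ge0$. Suppose that $2\lambda_1^2<\lambda_1-(\lambda_1+\dots+\lambda_j)/j$. Then there are arbitrarily close pairs of one-factor markets on which (2) has unique solutions with overlap at most $2/\sqrt K$.*

Every strictly decreasing sequence meets the condition once it is scaled down sufficiently. For $K=443$, the size of the S&P 500 sample of Kremer *et al.* (2022), more than 90% of the portfolio is sold. The example perturbs a design of the non-unique type identified by Schneider and Tardivel (2022).

## 4. Clones that match the bounds

We split the clone into a *core* and a correction. The core is a vector $z(v)$ with $0\le z\le v$ and at most $d-1$ distinct positive entries. If $R$ has rank at most $k$, Carathéodory's theorem gives a vector $y\ge0$ with at most $k+1$ positive entries such that

$$Ry=R(v-z),\qquad \textstyle\sum_iy_i=\sum_i(v_i-z_i).$$

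The rule $W=z+y$ is long-only and exact, and it has at most $k+d$ groups. Two such clones overlap at least as much as their cores, however the returns change.

For large $d$, the core rounds $v$ down to a fixed grid. For small $d$, it uses a grid with more than $d-1$ levels and activates only some of them. The active levels may change abruptly, but those of two nearby markets always share levels that carry enough mass.

**Theorem 4.1** *For all $K\ge2$, $k\ge1$ and $d\ge2$,*

$$\theta^*(K,k,k+d)\ge2(K+1)^{-1/d}-1\ge1-\frac{2\log(K+1)}d. \tag{3}$$

*Moreover, for all positive integers $b,t$ with $bt\le d-1$,*

$$\theta^*(K,k,k+d)\ge\frac1{2b^2}(2K)^{-1/L},\qquad L=\frac{tb(b+1)}2. \tag{4}$$

For $K=443$ and $d=100$, (3) guarantees a retention of 88%. If the index weights are not observed, $v$ can be replaced by any continuous long-only estimate, such as the solution of (2) with a ridge term added. The clone then has exactly the fitted returns of that estimate.

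## 5. Conclusion

A stable long-only clone needs order $\log K$ more groups than the rank bound allows, and that many suffice. No choice of penalty, tuning sequence or group selection avoids this cost.

These are worst-case results, and they do not say how often large jumps occur in market data. Parts (a) and (b) of theorem 3.1 are informative only for very large $K$, whereas (d), (e), proposition 3.1 and (3) are informative at ordinary sizes. Short sales and rules that use the previous portfolio are not covered. The exact exponent for fixed $d$ remains open: our two exponents differ by a factor that tends to four as $d$ grows.

## Appendix. Proof of theorems

### A.1. *A fixed-point lemma*

We use the theorem of Kakutani (1941): a set-valued map from a non-empty compact convex subset of Euclidean space to itself has a fixed point if its graph is closed and its values are non-empty and convex.

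Let $W$ be as in theorem 3.1 and fix $\beta\in(\varepsilon/2,1)$. Let $G$ be the closure of the set of outputs of $W$. Upper bounds on the numbers of groups and of active positions are preserved under limits, so they hold throughout $G$.

**Lemma A.1** *Let $\varphi:\Delta\to\mathbb R^N$ be continuous, let $\mathcal C=\operatorname{conv}\{(w,\varphi(w)):w\in G\}$, and let $\xi:\mathcal C\to\mathbb R^K$ be continuous. There are a non-empty set $S$ of assets and a random portfolio $w$ with finitely many values, all in $G$, such that:*

*(i) any two values of $w$ have overlap at least $\theta$;*

*(ii) every value satisfies $\sum_{i\notin S}w_i\le\beta$;*

*(iii) every $i\in S$ minimizes $\xi_i(\mathbb Ew,\mathbb E\varphi(w))$ over all assets.*

*Proof* Put $\gamma=\beta-\varepsilon/2$. For $x\in\Delta$ let

$$\chi_i(x)=\min(1,Kx_i/\gamma),\qquad r_i(x)=2\chi_i(x)-1,\qquad F(x)=W\big(fr(x)^\top,x\big).$$

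Only entries $x_i<\gamma/K$ have $\chi_i(x)<1$, so $\chi(x)^\top x\ge1-\gamma$. Accuracy and the budget constraint give $|\chi(x)^\top(F(x)-x)|\le\varepsilon/2$. Hence $\chi(x)^\top F(x)\ge1-\beta$.

Let $\Gamma$ be the closure of the graph of $F$, and put $\Lambda(x)=\{w:(x,w)\in\Gamma\}\subseteq G$. Since $\chi$ is continuous, every $w\in\Lambda(x)$ satisfies $\chi(x)^\top w\ge1-\beta$. It therefore has mass at most $\beta$ outside the support of $x$. Any two elements of $\Lambda(x)$ are limits of outputs along sequences that converge to the same market. By (1), their overlap is at least $\theta$.

On the compact convex set $\Delta\times\mathcal C$, consider the map

$$(x,c)\mapsto\big\{\tilde x\in\Delta:\operatorname{supp}\tilde x\subseteq\arg\min_i\xi_i(c)\big\}\times\operatorname{conv}\{(w,\varphi(w)):w\in\Lambda(x)\}.$$

Its values are non-empty and convex. The first factor has a closed graph because $\xi$ is continuous. So does the second, because $\Gamma$ is compact and each convex combination needs at most $K+N+1$ terms.

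At a fixed point $(x,c)$, the point $c$ equals $(\mathbb Ew,\mathbb E\varphi(w))$ for a finitely supported distribution on $\Lambda(x)$. Take $S=\operatorname{supp}x$. ∎

Write $\bar w=\mathbb Ew$. The overlap is concave in each argument, so (i) implies

$$O(w,\bar w)\ge\theta\quad\text{for every value }w. \tag{A1}$$

### A.2. *Proof of theorem 3.1*

*Proof* In each part we apply lemma A.1 and then let $\beta\downarrow\varepsilon/2$. The map $\varphi$ is needed only for (a).

**Part (e).** Take $\xi_i=\bar w_i$. By (iii), $\bar w_i\le1/K$ on $S$. Then (ii) and (A1) give $\theta\le\beta+s/K$.

**Part (d).** For a strictly positive $p\in\Delta$, take $\xi_i=\bar w_i/p_i$. The minimum $\mu$ of these ratios is at most one. By (ii) and (iii),

$$\bar w_i=\mu p_i\quad(i\in S),\qquad\sum_{i\in S}\bar w_i\ge1-\beta,\qquad0<\mu\le1. \tag{A2}$$

If $W$ is continuous, then $\theta=1$ and (A1) gives $w=\bar w$. Choose $p$ with distinct entries, all at most $(1+\zeta)/K$. Then $w$ has at least $|S|\ge(1-\beta)K/(1+\zeta)$ groups. Let $\zeta\downarrow0$.

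**Parts (b) and (c).** Use (A2) with

$$p_i=\frac1{Z(m+i)},\qquad Z=\sum_{i=1}^K\frac1{m+i}\ge H.$$

Fix a value $w$ and a number $h\ge0$. Call $i\in S$ *matched* if $e^{-h}\le w_i/\bar w_i\le e^h$. For the matched assets in one group of $w$, the integers $m+i$ lie in an interval $[a,ae^{2h}]$, where $a>m$ is the smallest of them. Their reciprocals sum to at most $1/m+2h$. There are at most $m$ groups, so

$$\sum_{i\text{ matched}}\bar w_i\le\frac{1+2hm}H. \tag{A3}$$

An unmatched $i\in S$ satisfies $\min(w_i,\bar w_i)\le e^{-h}(w_i+\bar w_i)$. Together with (ii), (A1) and (A3), this yields

$$\theta\le\beta+\frac{1+2hm}H+2e^{-h}.$$

The choice $h=\log(H/m)$ proves (b).

An unmatched $i\in S$ also satisfies $|w_i-\bar w_i|\ge(1-e^{-h})\bar w_i$. Hence

$$2(1-\theta)\ge\|w-\bar w\|_1\ge(1-e^{-h})\Big(1-\beta-\frac{1+2hm}H\Big).$$

Take $h=H/(8m)$. Under the assumptions of (c), the limit of the last factor is at least $1/4$. Also $1-e^{-h}\ge h/(1+h)\ge\frac19\min(1,H/m)$. This proves (c).

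**Part (a).** We may assume $32m^2K^{-1/(2m^2)}<1$, so that $K^{1/m^2}>1024$. Put

$$Q=\big\lfloor(K/2)^{1/m^2}\big\rfloor\ge\tfrac14K^{1/m^2},\qquad A=\tfrac12\sqrt Q\ge\tfrac14K^{1/(2m^2)}.$$

Since $\sum_{j=0}^{m^2}Q^j\le2Q^{m^2}\le K$, there are disjoint blocks of assets $B_0,\dots,B_{m^2}$ with $|B_j|=Q^j$.

The intervals $I_j=[Q^{-j}/A,\ AQ^{-j}]$ are disjoint because $A^2<Q$. Choose continuous functions $\psi_j:[0,\infty)\to[0,1]$ with disjoint supports, such that $\psi_j=1$ on $I_j$ and $\psi_j(0)=0$. Define $\varphi_j(w)=\max_i\psi_j(w_i)$. Each group of $w$ activates at most one $\psi_j$. Therefore $\sum_jy_j\le m$ for every $(\bar w,y)\in\mathcal C$.

Let $\tau=m/(m^2+\frac12)$. On $\mathcal C$ we have $\sum_j(\tau-y_j)\ge(m^2+1)\tau-m>0$. Thus

$$p_i(y)=Q^{-j}\,\frac{(\tau-y_j)_+}{\sum_l(\tau-y_l)_+}\qquad(i\in B_j),$$

with $p_i(y)=0$ outside the blocks, defines a continuous map into $\Delta$.

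Apply the lemma with $\xi_i=\bar w_i-p_i(y)$, and now write $y=\mathbb E\varphi(w)$. The $\xi_i$ sum to zero, so (iii) gives $\bar w_i\le p_i(y)$ on $S$. Call $j$ *rare* if $y_j<\tau$. Then:

- if $i\in S$ lies in no rare block, $w_i=0$ almost surely;
- if $i\in S\cap B_j$, Markov's inequality gives $\mathbb P(w_i>AQ^{-j})\le1/A$.

Let $\tilde w$ be an independent copy of $w$. Let $\mathcal E$ be the event that no rare $j$ has $\varphi_j(w)=\varphi_j(\tilde w)=1$. Then

$$\mathbb P(\mathcal E)\ge1-\sum_{j\text{ rare}}y_j^2\ge1-\tau m=\frac1{2m^2+1}.$$

Suppose that $\mathcal E$ occurs, $j$ is rare and $i\in S\cap B_j$. At least one of $w_i,\tilde w_i$ lies outside $I_j$, so

$$\min(w_i,\tilde w_i)\le\frac{Q^{-j}}A+\tilde w_i\mathbf 1\{w_i>AQ^{-j}\}+w_i\mathbf 1\{\tilde w_i>AQ^{-j}\}.$$

Let $X\ge0$ be the sum of the last two terms over all such $j$ and $i$, defined whether or not $\mathcal E$ occurs. Independence gives $\mathbb EX\le2/A$, and hence $\mathbb E[X\mid\mathcal E]\le(4m^2+2)/A$. On $\mathcal E$, properties (i) and (ii) give

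$$\theta\le O(w,\tilde w)\le\beta+\frac{m^2+1}A+X.$$

Taking the conditional expectation yields

$$\theta\le\beta+\frac{5m^2+3}A\le\beta+32m^2K^{-1/(2m^2)}.\qquad∎$$

### A.3. *Proof of proposition 3.1*

*Proof* The equally weighted portfolios $a_1,\dots,a_K$ of remark 2.1 form a basis of $\mathbb R^K$. Put $\bar\lambda_i=\lambda^\top a_i$, which strictly decreases in $i$, and $\kappa=2\lambda_1$. For a set $I\subseteq\{1,\dots,K\}$ and $\eta>0$, define $r$ by

$$r^\top a_i=\bar\lambda_i/\kappa-\eta\,\mathbf 1\{i\notin I\}.$$

As $\eta\downarrow0$, $r$ tends to $\lambda/\kappa$. For small $\eta$ it is therefore strictly decreasing and lies in $[-1,1]^K$.

Put $y=\bar\lambda_j/\kappa+\kappa/2$. The assumption gives $\bar\lambda_K/\kappa<y<\bar\lambda_1/\kappa$. So for small $\eta$ there is a mixture $v$ of $a_1$ and $a_K$ with $r^\top v=y$. The limit of the market $(fr^\top,v)$ as $\eta\downarrow0$ does not depend on $I$.

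If the decreasing rearrangement of $w\in\Delta$ is $\sum_i\pi_ia_i$, then

$$r^\top w\le\sum_i\pi_i\,r^\top a_i\le\rho_\lambda(w)/\kappa.$$

Equality holds throughout exactly when $w$ is a mixture of the $a_i$ with $i\in I$. The objective in (2) is thus at least $(y-r^\top w)^2+\kappa r^\top w$, and this is smallest exactly when $r^\top w=\bar\lambda_j/\kappa$.

For $I=\{j\}$ the unique solution is therefore $a_j$. For $I=\{1,K\}$ it is the unique mixture of $a_1$ and $a_K$ with $\lambda^\top w=\bar\lambda_j$, which gives weight at most $1/K$ to every asset but the first. The overlap is at most $1/j+(j-1)/K\le2/\sqrt K$. ∎

### A.4. *Proof of theorem 4.1*

*Proof* By section 4, it suffices to construct the cores. For index weights $v,\tilde v$ with cores $z,\tilde z$, put $\underline v_i=\min(v_i,\tilde v_i)$ and $\delta=\frac12\|v-\tilde v\|_1$. Then $\sum_i\underline v_i=1-\delta$.

**Bound (3).** Let $q=(K+1)^{1/d}$ and $c_j=(q^j-1)/K$, so that $c_0=0$ and $c_d=1$. Let $z_i$ be the largest of $c_0,\dots,c_{d-1}$ not exceeding $v_i$. Then $v_i+1/K\le q(z_i+1/K)$, and so

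$$\sum_i\min(z_i,\tilde z_i)\ge\sum_i\Big(\frac{\underline v_i+1/K}q-\frac1K\Big)=\frac{2-\delta}q-1.$$

Let $\delta\downarrow0$. The second inequality in (3) follows from $e^{-x}\ge1-x$.

**Bound (4).** Let $q=(2K)^{1/L}$ and $c_j=q^{j-1}/(2K)$ for $1\le j\le L+1$, so that $c_{L+1}=1$. For a set of levels $J\subseteq\{1,\dots,L\}$, define its mass by

$$\alpha_J(v)=\sum_{j\in J}\sum_i\big(\min(v_i,c_{j+1})-c_j\big)_+ .$$

The contribution of asset $i$ is the length of $[0,v_i]\cap\bigcup_{j\in J}[c_j,c_{j+1}]$. Consequently all levels together have mass at least $1-Kc_1=1/2$, and

$$0\le\alpha_J(v)-\alpha_J(\underline v)\le\delta,\qquad0\le\alpha_J(\tilde v)-\alpha_J(\underline v)\le\delta. \tag{A4}$$

Partition the $L$ levels once and for all into rows $1,\dots,b$, with $\nu t$ levels in row $\nu$. Let $\nu(v)$ be the row of largest mass, breaking all ties by index. Its mass is at least $1/(2b)$. The active set $J(v)$ consists of this whole row and the $t$ heaviest levels of each later row. It has $bt\le d-1$ elements. Let $z_i$ be the largest $c_j\le v_i$ with $j\in J(v)$, or zero if there is none.

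By symmetry, assume $\nu(v)\le\nu(\tilde v)$. Let $N$ consist of the $t$ levels of row $\nu(\tilde v)$ that are heaviest for $v$. Then $N\subseteq J(v)\cap J(\tilde v)$. By (A4), this row has mass at least $1/(2b)-\delta$ for $v$, and $N$ carries at least a fraction $1/b$ of the row's mass. A second use of (A4) gives

$$\alpha_N(\underline v)\ge\frac1{2b^2}-2\delta.$$

Suppose asset $i$ contributes to $\alpha_N(\underline v)$, and let $j$ be the largest level in $N$ with $c_j\le\underline v_i$. The contribution is at most $c_{j+1}=qc_j\le q\min(z_i,\tilde z_i)$. Hence

$$\sum_i\min(z_i,\tilde z_i)\ge\frac1q\Big(\frac1{2b^2}-2\delta\Big).$$

Let $\delta\downarrow0$. ∎

### A.5. *Proof of theorem 2.1*

*Proof* Write $\ell=\log K$, $\theta^*=\theta^*(K,k,k+d)$ and $\Psi=\log(1+\ell/d)$.

**Reduction to one factor.** Let $W$ be an exact rule with at most $k+d$ groups, and put $n=K-k+1$. Take orthonormal vectors $f=f_1,f_2,\dots,f_k$ and a number $0<\zeta<1/(6Kk)$.

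Given a one-factor market $(fr^\top,v)$ with $n$ assets, add $k-1$ assets with returns $f_2,\dots,f_k$ and index weights $\zeta,2\zeta,\dots,(k-1)\zeta$. Scale $v$ down to restore the budget. Exactness forces the clone to give the added assets these same weights.

Now delete every position of the clone whose weight is one of these $k-1$ values, and renormalize. The deleted mass is at most $Kk\zeta$, so the clone moves by at most $2Kk\zeta$ in $\ell_1$. We obtain a $3Kk\zeta$-accurate rule on one-factor markets with $n$ assets. It has at most $d+1$ groups and retention at least $\theta(W)-2Kk\zeta$.

Letting $\zeta\downarrow0$ shows that $\theta^*$ obeys parts (a)–(c) of theorem 3.1 with $\varepsilon=0$, $m=d+1$ and $n\ge K/2$ in place of $K$. Part (a), together with (4) for $t=1$ and $b=d-1$, gives the first row of table 1.

**Lower bound on $\log(1/\theta^*)$.** For large $K$ we have $H\ge\log(\sqrt K/4)\ge\ell/4\ge4$. Since $m\le2d$, also $H/m\ge\ell/(8d)$.

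Part (c) gives $\log(1/\theta^*)\ge\frac1{72}\min(1,H/m)$. When $H/m\ge200$, part (b) gives $\theta^*\le\sqrt{m/H}$. Together these imply, for an absolute constant $c_1>0$,

$$\log(1/\theta^*)\ge c_1\Psi. \tag{A5}$$

If $\ell\le d^2$, then $\ell/d^2\le\min(1,\ell/d)\le2\Psi$, and (A5) suffices. If $\ell>d^2$, then $\log(128d^2)\le6\log(1+d)\le6\Psi$. Since $\log n\ge\ell/2$, part (a) gives

$$\frac{\ell}{16d^2}\le\log\frac1{\theta^*}+\log(128d^2)\le\Big(1+\frac6{c_1}\Big)\log\frac1{\theta^*}.$$

With (A5), this proves $\log(1/\theta^*)\ge c\,\Phi$.

**Upper bound on $\log(1/\theta^*)$.** If $d>8\ell$, then (3) gives $1-\theta^*\le4\ell/d\le1/2$. Hence $\log(1/\theta^*)\le8\ell/d\le16\Psi$.

If $d\le8\ell$, put $D=d-1\ge d/2$, $b=\min(D,\lceil\ell/D\rceil)$ and $t=\lfloor D/b\rfloor\ge D/(2b)$. Then $L\ge Db/4\ge\frac14\min(D^2,\ell)$, and (4) gives

$$\log\frac1{\theta^*}\le\log(2b^2)+\frac{2\ell}L\le9+2\log\Big(1+\frac{2\ell}d\Big)+\frac{32\ell}{d^2}.$$

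Here $\Psi\ge\log(9/8)$, so the right-hand side is at most $C\,\Phi$. ∎
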